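# Recovery of the DC Decomposition from Its Difference-of-Moreau-Envelope Smoothing

Claude

*Autonomous unpublished manuscript*

**Abstract**

The difference-of-Moreau-envelope (DME) smoothing of a difference-of-convex (DC) function $F=f-g$ on $\mathbb R^n$, with $g$ real-valued, depends on the pair $(f,g)$ and not only on $F$. We ask how much of this pair it retains. We prove that if $F$ is level-bounded, has the Polyak-Łojasiewicz-Kurdyka (PLK) property and has finitely many local minimizers, then $F$ and a single DME function determine $f$ and $g$ up to a common additive constant. The components need not be smooth or definable. Neither level-boundedness nor the condition on minimizers can be omitted.

We then show that the PLK exponent controls the stability of this recovery. Suppose that $F$ is level-bounded, that the DME function has finitely many local minimizers, and that both it and its negative have exponent $\theta\in[1/2,1)$. Then a small uniform error $\varepsilon$ in the two given functions changes the decomposition on sublevel sets, up to a constant, by $O(\varepsilon^{2(1-\theta)})$ if $\theta>1/2$ and by $O(\varepsilon\log(1/\varepsilon))$ if $\theta=1/2$. Both orders are attained.

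Finally, let $F$ be real-valued and $m$-strongly convex. We show that every level-bounded convex function with the same minimum value and an $m/(1+\lambda m)$-Lipschitz gradient is the DME function, with parameter $\lambda$, of exactly one decomposition of $F$ up to a constant.

**Keywords** Difference-of-Moreau-envelope smoothing · Polyak-Łojasiewicz-Kurdyka exponent · DC decomposition · Toland duality · Determination of convex functions

**Mathematics Subject Classification** 90C26 · 49J52 · 26B25 · 49N15

## 1 Introduction

Many nonconvex models in signal processing and statistics are treated as DC problems

$$\min_{x\in\mathbb R^n}F(x):=f(x)-g(x),\tag{1}$$

where $f:\mathbb R^n\to\mathbb R\cup\{+\infty\}$ is proper, closed and convex, and $g:\mathbb R^n\to\mathbb R$ is convex; see [14]. We call such a pair $(f,g)$ a *decomposition* of $F$. It is far from unique, since any real-valued convex function can be added to both components. Two decompositions are *equivalent* if one is obtained from the other by adding the same constant to both components.

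The DME smoothing [10, 16, 18] replaces each component by its Moreau envelope with parameter $\lambda>0$. This gives the Lipschitz differentiable function

$$F_\lambda:=e_\lambda f-e_\lambda g.\tag{2}$$

Its theory has concentrated on what $F_\lambda$ has in common with $F$. The two functions have the same infimum, and their minimizers and stationary points correspond [16, 18]; see [11] for envelopes of higher order. Under differentiability and regularity assumptions on the components, Sun [17] showed that they also share PLK exponents. That proof passes through the potential functions

$$H_\lambda(x,z):=f(x)+\frac1{2\lambda}\|x-z\|^2-e_\lambda g(z),\qquad H(x,y):=f(x)-\langle x,y\rangle+g^*(y).\tag{3}$$

For the closely related Toland dual $g^*-f^*$ [19], Zhang [21] recently studied a correspondence of critical points that is independent of the decomposition.

Despite its notation, however, $F_\lambda$ is built from $(f,g)$. This suggests the opposite question, which to our knowledge has not been considered:

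*Can two inequivalent decompositions of $F$ have the same DME function?*

We show that they cannot if $F$ is a level-bounded PLK function with finitely many local minimizers. For such $F$, the two differences $f-g$ and $e_\lambda f-e_\lambda g$ determine all four terms up to one constant.

The closest earlier results are determination theorems for a single function. Moreau [12] proved that the proximal mapping determines a closed convex function up to a constant. For convex functions bounded from below, the norm of the gradient or the slope suffices [3, 13], and there is a version for the norm of the proximal mapping [20]. A continuous coercive function with finite slope is determined by its slope together with its values on the critical set [8]. A stability estimate in the convex case is given in [7]. We borrow from this literature the idea of comparing two candidates along a descent process.

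Our problem has two further difficulties. First, the data give neither proximal mapping separately, and the two candidate decompositions generate different descent processes. Second, no values of $f$ or $g$ are prescribed at critical points, so the constants belonging to different local minimizers have to be linked.

The problem can also be read as a functional equation. For $\lambda=1$ and $v:=g+\frac12\|\cdot\|^2$, definition (2) becomes

$$v^*-(v+F)^*=F_1.\tag{4}$$

When $F$ and $F_1$ are both convex, this is a stationary Bellman equation for $v$. Uniqueness of convex solutions of its continuous-time analogue was studied by Goebel [9]. Our uniqueness and stability theorems assume convexity of neither function.

The main results are the following.

- **Uniqueness (Theorem 3.1).** Let $F$ be level-bounded. Suppose that its critical set has zero length, or that it is a PLK function with finitely many local minimizers. Then $F$ and $F_\lambda$ determine the decomposition up to equivalence. In particular, this covers all level-bounded semialgebraic DC functions with isolated local minimizers, with arbitrary decompositions.
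- **Sharp stability (Theorems 4.1 and 4.2).** Let $F$ be level-bounded, let $F_\lambda$ have finitely many local minimizers, and let $\pm F_\lambda$ have PLK exponent $\theta\in[1/2,1)$. Then the recovery on sublevel sets is Hölder continuous of order $2(1-\theta)$, with a logarithmic loss at $\theta=1/2$. Neither the order nor the logarithm can be improved in general.
- **Existence (Theorem 5.1).** If $F$ is real-valued and $m$-strongly convex, then $F_\lambda$ can be prescribed freely among the level-bounded convex functions that have the same minimum value and an $m/(1+\lambda m)$-Lipschitz gradient. This constant is optimal.

The tool behind the first two results is a step of the proximal DC algorithm that takes its subgradient from one decomposition and its proximal mapping from the other. If the two DME functions agree, this step decreases $F$ and, at the same time, moves the difference of the decompositions monotonically.

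Section 2 collects preliminaries. Sections 3, 4 and 5 treat uniqueness, stability and existence, in this order.

## 2 Notation and preliminaries

We write $B(x,r)$ for the open Euclidean ball, $[\phi\le r]$ and $[\phi<r]$ for sublevel sets, and $\operatorname{osc}_A\phi:=\sup_A\phi-\inf_A\phi$. A function is *level-bounded* if all its sublevel sets are bounded. The convex conjugate is denoted by $\phi^*$ and infimal convolution by $\square$.

The regular and limiting subdifferentials [15, Definition 8.3] are $\widehat\partial\phi$ and $\partial\phi$. A point $x$ is *critical* for $\phi$ if $0\in\partial\phi(x)$, and $\phi(x)$ is then a *critical value*. For $F$ in (1), these notions do not depend on the decomposition. Local minimizers are understood to lie in the domain.

For a proper closed convex function $\phi$, let

$$e_\lambda\phi(z):=\min_x\Big\{\phi(x)+\frac1{2\lambda}\|x-z\|^2\Big\},$$

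and let $\operatorname{prox}_{\lambda\phi}(z)$ be the minimizer. We work with the gap function

$$D_\phi(x,z):=\phi(x)+\frac1{2\lambda}\|x-z\|^2-e_\lambda\phi(z).$$

The following properties are standard; see [1], and [18, Lemma 4] for (iv).

**Fact 2.1** *Let $\phi,\phi_1,\phi_2$ be proper, closed and convex.*

*(i) One has $D_\phi(x,z)\ge\frac1{2\lambda}\|x-\operatorname{prox}_{\lambda\phi}(z)\|^2$, and*
$$D_\phi(x,z)=0\iff x=\operatorname{prox}_{\lambda\phi}(z)\iff z\in x+\lambda\partial\phi(x).$$

*(ii) The function $D_\phi(\cdot,z)$ is closed and convex, hence continuous on every segment in $\operatorname{dom}\phi$. For $x\in\operatorname{dom}\phi$, the function $D_\phi(x,\cdot)$ is real-valued and convex.*

*(iii) The envelope $e_\lambda\phi$ determines $\phi$.*

*(iv) The function $e_\lambda\phi_1-e_\lambda\phi_2$ has the $1/\lambda$-Lipschitz gradient $(\operatorname{prox}_{\lambda\phi_2}-\operatorname{prox}_{\lambda\phi_1})/\lambda$.*

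For a decomposition $(f,g)$, the potential function in (3) satisfies

$$H_\lambda(x,z)=F(x)+D_g(x,z)=F_\lambda(z)+D_f(x,z).\tag{5}$$

Inserting the two proximal points gives the known bounds [18, Lemma 4]

$$F(\operatorname{prox}_{\lambda f}(z))+\frac\lambda2\|\nabla F_\lambda(z)\|^2\le F_\lambda(z)\le F(\operatorname{prox}_{\lambda g}(z)).\tag{6}$$

Since $g$ is real-valued, $\partial g$ has nonempty values, has a closed graph, and is bounded on bounded sets. In particular $\operatorname{prox}_{\lambda g}$ is onto, so $\inf F_\lambda=\inf F$.

Moreover, $F_\lambda$ is level-bounded whenever $F$ is. Indeed, on $[F_\lambda\le r]$, inequality (6) bounds $\operatorname{prox}_{\lambda f}(z)$ and $\nabla F_\lambda(z)$. It therefore bounds $x=\operatorname{prox}_{\lambda g}(z)$, and hence $z\in x+\lambda\partial g(x)$.

**Fact 2.2** *For every decomposition $(f,g)$ of $F$,*
$$\partial g(x)\subseteq\partial f(x)\ \Longrightarrow\ 0\in\widehat\partial F(x)\ \Longrightarrow\ 0\in\partial F(x)\ \Longrightarrow\ \partial f(x)\cap\partial g(x)\ne\emptyset .$$

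The first implication follows from $f(x+d)-f(x)\ge g'(x;d)=g(x+d)-g(x)+o(\|d\|)$. The last follows by passing to the limit in $\widehat\partial F+\partial g\subseteq\partial f$.

**Definition 2.1** (PLK property and exponent) A proper closed function $\phi$ is a *PLK function* if the following holds at every $\bar x\in\operatorname{dom}\partial\phi$. There are $\eta>0$ and a continuous concave $\varphi:[0,\eta)\to\mathbb R_+$, with $\varphi(0)=0$ and with a continuous positive derivative on $(0,\eta)$, such that
$$\varphi'(\phi(x)-\phi(\bar x))\operatorname{dist}(0,\partial\phi(x))\ge1$$
for all $x$ near $\bar x$ with $\phi(\bar x)<\phi(x)<\phi(\bar x)+\eta$. It has *exponent* $\theta\in[0,1)$ if $\varphi$ can always be taken to be a multiple of $s^{1-\theta}$.

Proper closed functions that are semialgebraic, or definable in an o-minimal structure, are PLK functions [2].

We write "$x\sim x'$ in $A$" if $x$ and $x'$ are joined by a polygonal path in $A$. For open $A$, the classes of this relation are the connected components. The next lemma says that $H_\lambda$ matches the classes of $[F<r]$ with those of $[F_\lambda<r]$. It is an elementary statement in the spirit of the primal-dual equivalences in [21].

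**Lemma 2.1** *Suppose that $H_\lambda(x,z)<r$ and $H_\lambda(x',z')<r$. Then $x\sim x'$ in $[F<r]$ if and only if $z\sim z'$ in $[F_\lambda<r]$.*

*Proof* For $u\in[F<r]$, let $A_u:=\{w:H_\lambda(u,w)<r\}$. By (5) and Fact 2.1, this is a nonempty convex subset of $[F_\lambda<r]$, so it lies in a single class.

Let $u$ move along a segment in $[F<r]$. Each function $H_\lambda(\cdot,w)$ is continuous on the segment, so $A_{u'}$ meets $A_u$ for all $u'$ on the segment near $u$. The class containing $A_u$ is thus locally constant, and hence constant, along the segment. This proves the "only if" part.

For the converse, use in the same way the nonempty convex sets $\{u:H_\lambda(u,w)<r\}\subseteq[F<r]$, where $w\in[F_\lambda<r]$. □

## 3 Uniqueness of the Decomposition with a Given DME Function

Throughout, $(\tilde f,\tilde g)$ is a second pair as in (1), and $\tilde F$, $\tilde F_\lambda$, $\tilde H_\lambda$ are the associated functions. We put $h:=\tilde g-g$ and $h_\lambda:=e_\lambda\tilde g-e_\lambda g$. Then $h$ is locally Lipschitz, and

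$$D_{\tilde g}(x,z)-D_g(x,z)=h(x)-h_\lambda(z).\tag{7}$$

We state the results of this section first and prove them afterwards.

**Theorem 3.1** (Uniqueness) *Let $(f,g)$ and $(\tilde f,\tilde g)$ be decompositions of the same level-bounded function $F$, and let $F_\lambda=\tilde F_\lambda$ for one $\lambda>0$. Then the two decompositions are equivalent in each of the following cases.*

*(a) The set of critical points of $F$ has one-dimensional Hausdorff measure zero.*

*(b) $F$ is a PLK function, and $h$ takes only finitely many values on the local minimizers of $F$ in each sublevel set. The latter condition holds, in particular, if $F$ has finitely many local minimizers.*

Case (b) puts no restriction on the size of the set of saddle points. If $F$ is semialgebraic, its set of local minimizers is semialgebraic and so has finitely many connected components. It is then enough that $h$ be constant on each component, which is automatic when the local minimizers are isolated.

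Case (a) covers the logistic penalty model [17, (5)] with $A=I$, for all data. That model is separable, and each summand has at most five critical points.

Theorem 3.1 rests on the following statement, which needs no assumption on the critical set.

**Theorem 3.2** (Level sets of $h$ contain critical points) *Let $(f,g)$ and $(\tilde f,\tilde g)$ be decompositions of the same level-bounded function $F$, with $F_\lambda=\tilde F_\lambda$. Then for every $\gamma\in h(\operatorname{dom}F)$, the problem*
$$\nu(\gamma):=\min\{F(x):h(x)=\gamma\}\tag{8}$$
*has a solution $x$ with $0\in\partial F(x)$.*

The gradient method on $F_\lambda$ moves along $\operatorname{prox}_{\lambda f}-\operatorname{prox}_{\lambda g}$ [18]. Part (i) of the next corollary therefore says that inequivalent decompositions give different iteration maps. Part (ii) is the counterpart for the Toland dual.

**Corollary 3.1** *Let $F$ be level-bounded. Suppose that it satisfies (a), or that it is a PLK function with finitely many local minimizers. Then two decompositions of $F$ are equivalent if either*

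*(i) $\operatorname{prox}_{\lambda f}-\operatorname{prox}_{\lambda g}=\operatorname{prox}_{\lambda\tilde f}-\operatorname{prox}_{\lambda\tilde g}$ for one $\lambda>0$, or*

*(ii) $g^*$ and $\tilde g^*$ are real-valued and $g^*-f^*=\tilde g^*-\tilde f^*$.*

For the proofs, we call $(x,z,x^+)$ a *crossed step* if $x\in\operatorname{dom}F$ and
$$D_{\tilde g}(x,z)=0=D_f(x^+,z).$$
This means that $z\in x+\lambda\partial\tilde g(x)$ and $x^+=\operatorname{prox}_{\lambda f}(z)$. Crossed steps exist from every $x\in\operatorname{dom}F$. A set $K\subseteq\operatorname{dom}F$ is *invariant* if $x^+\in K$ for every crossed step with $x\in K$.

**Proposition 3.1** *Under the assumptions of Theorem 3.2, the following statements hold.*

*(i) Every crossed step satisfies $F(x^+)\le F_\lambda(z)\le F(x)$ and $h(x^+)\ge h(x)$.*

*(ii) Every nonempty compact invariant set contains a point $\bar x$ such that $0\in\widehat\partial F(\bar x)$ and $D_g(\bar x,z)=0$ for every crossed step $(\bar x,z,\bar x^+)$.*

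*(iii) Every crossed step satisfies $x\sim x^+$ in $[F<r]$ for all $r>F(x)$.*

*Proof* (i): We have $\tilde f=f+h$ and $e_\lambda\tilde f=e_\lambda f+h_\lambda$. Hence (7) also holds with $\tilde f,f$ in place of $\tilde g,g$ when $x\in\operatorname{dom}F$. Together with (5) for both decompositions, this gives

$$\begin{aligned}F(x)-F_\lambda(z)&=D_{\tilde f}(x,z),&\qquad F_\lambda(z)-F(x^+)&=D_g(x^+,z),\\ h_\lambda(z)-h(x)&=D_g(x,z),& h(x^+)-h_\lambda(z)&=D_{\tilde f}(x^+,z).\end{aligned}\tag{9}$$

All four gaps are nonnegative.

(ii): Let $\bar x$ minimize the closed function $F-h$ on the given set. For a crossed step from $\bar x$, the four gaps in (9) add up to $(F-h)(\bar x)-(F-h)(\bar x^+)\le0$. So they all vanish.

In particular, $D_{\tilde g}(\bar x,z)=0$ implies $D_{\tilde f}(\bar x,z)=0$. This means that $\partial\tilde g(\bar x)\subseteq\partial\tilde f(\bar x)$, and Fact 2.2 applies.

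(iii): Fix $c<r$ with $[F\le c]\neq\emptyset$. The set
$$\Gamma:=\{(x,z):F(x)\le c,\ D_{\tilde g}(x,z)=0\}$$
is compact. By (i), its second projection lies in the open set $[F_\lambda<r]$, so it meets only finitely many components $V_1,\dots,V_N$ of that set. Each set $\Gamma\cap(\mathbb R^n\times V_i)$ is compact, and so is its first projection $K_i$. The sets $K_i$ cover $[F\le c]$.

Consider two crossed steps $(x,z,x^+)$ and $(u,w,u^+)$ starting in $[F\le c]$. We have $\tilde H_\lambda(x,z)=F(x)<r$ and $H_\lambda(x^+,z)=F_\lambda(z)<r$, and likewise for the second step. Lemma 2.1, applied once to each decomposition, yields
$$x\sim u\text{ in }[F<r]\iff z\sim w\text{ in }[F_\lambda<r]\iff x^+\sim u^+\text{ in }[F<r].$$
Thus the $K_i$ are the nonempty intersections of $[F\le c]$ with the classes of $[F<r]$. Moreover, crossed steps induce an injective map of $\{K_1,\dots,K_N\}$ into itself, that is, a permutation.

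The union of the sets in any cycle of this permutation is compact and invariant. Take $\bar x$ in it as in (ii), and a crossed step $(\bar x,z,\bar x^+)$. Then $H_\lambda(\bar x,z)=F(\bar x)<r$ and $H_\lambda(\bar x^+,z)<r$. By Lemma 2.1, $\bar x\sim\bar x^+$ in $[F<r]$. Every cycle therefore has length one, which proves (iii). □

*Proof of Theorem 3.2* Problem (8) has a solution because $F$ is closed and level-bounded. Put $c:=\nu(\gamma)$. We claim that for every $\delta>0$ there is a point $x_\delta$ with

$$0\in\widehat\partial F(x_\delta),\qquad F(x_\delta)\le c,\qquad|h(x_\delta)-\gamma|<\delta.\tag{10}$$

If $F\ge c$ on the open set $\{|h-\gamma|<\delta\}$, then any solution of (8) is a local minimizer of $F$ and satisfies (10).

Otherwise this open set contains a point $x_0$ with $F(x_0)<c$. By the definition of $c$, the function $h$ does not take the value $\gamma$ on $[F<c]$. Exchanging the two decompositions changes the signs of $h$ and $\gamma$, so we may assume that $h(x_0)<\gamma$. Consider the nonempty compact set
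$$K:=\{x:F(x)\le F(x_0),\ h(x_0)\le h(x)\le\gamma\}.$$
For a crossed step from $x\in K$, Proposition 3.1(iii) joins $x$ to $x^+$ inside $[F<c]$. Since $h\ne\gamma$ along this path, $h(x^+)<\gamma$. Together with Proposition 3.1(i), this shows that $K$ is invariant. Proposition 3.1(ii) now gives (10).

Let $\bar x$ be the limit of $x_\delta$ along a suitable sequence $\delta\to0$. Then $h(\bar x)=\gamma$, so along this sequence
$$c\le F(\bar x)\le\liminf F(x_\delta)\le\limsup F(x_\delta)\le c.$$
Hence $\bar x$ solves (8) and $F(x_\delta)\to F(\bar x)$. It follows that $0\in\partial F(\bar x)$. □

*Proof of Theorem 3.1* It suffices to show that $h$ equals a constant $\kappa$ on $\operatorname{dom}F$. Indeed, then $\tilde f=f+\kappa$, and $F_\lambda=\tilde F_\lambda$ gives $e_\lambda\tilde g=e_\lambda g+\kappa$. By Fact 2.1(iii), $\tilde g=g+\kappa$ on all of $\mathbb R^n$.

(a): The set $h(\operatorname{dom}F)$ is an interval because $\operatorname{dom}F$ is convex. By Theorem 3.2, it is the image of the critical set under the locally Lipschitz function $h$. It therefore has measure zero and is a single point.

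(b): We first show that there is no strictly decreasing sequence of critical values. Suppose that the points $x^t$ are critical and that $F(x^t)$ decreases strictly. After passing to a subsequence, $x^t\to\bar x\in\operatorname{dom}F$. Fact 2.2 provides a bounded sequence $v^t\in\partial f(x^t)\cap\partial g(x^t)$, and
$$f(x^t)\le f(\bar x)+\langle v^t,x^t-\bar x\rangle .$$
With lower semicontinuity, this gives $F(x^t)\downarrow F(\bar x)$, and hence $0\in\partial F(\bar x)$. The PLK inequality at $\bar x$ then fails at $x^t$ for large $t$, a contradiction. Consequently, every nonempty set of critical values has a least element.

Suppose now that $h(x_0)<h(x_1)$ for some $x_0,x_1\in\operatorname{dom}F$. Let $R$ be the maximum of $F$ on the segment $[x_0,x_1]$. Let $I$ be any nonempty open subinterval of $(h(x_0),h(x_1))$.

By Theorem 3.2, the values of $\nu$ on $I$ are critical values, and they do not exceed $R$. So $\nu$ attains its minimum over $I$ at some $\gamma\in I$. A solution of (8) for this $\gamma$ minimizes $F$ on the open set $h^{-1}(I)$. It is therefore a local minimizer of $F$ in $[F\le R]$ at which the value of $h$ lies in $I$.

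Since $I$ was arbitrary, $h$ takes infinitely many values on such minimizers. This contradicts (b). □

*Proof of Corollary 3.1* (i): The functions $F_\lambda$ and $\tilde F_\lambda$ have the same gradient and the same finite infimum. They are thus equal, and Theorem 3.1 applies.

(ii): Since $F$ is bounded from below, $f^*$ and $\tilde f^*$ are also real-valued. Replace $e_\lambda\phi$ by $-\phi^*$, replace $H_\lambda$ by $H$, and let $D_\phi(x,z):=\phi(x)+\phi^*(z)-\langle x,z\rangle$.

For each of the four components, this gap is nonnegative and vanishes exactly when $z\in\partial\phi(x)$. It satisfies Fact 2.1(ii), and for each $z$ it vanishes at some $x$. Identities (5) and (7) remain valid, and $\phi^*$ determines $\phi$. These are the only properties of the envelopes and gaps used in Lemma 2.1, Proposition 3.1 and the two proofs above. The same arguments therefore apply. □

**Remark 3.1** The following semialgebraic examples give inequivalent decompositions with $F_\lambda=\tilde F_\lambda$ for *all* $\lambda>0$.

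(i) *Level-boundedness cannot be omitted.* Let $a,b\in\mathbb R^2$ be unit vectors that are neither parallel nor orthogonal, and put
$$f=\tfrac12\langle a,\cdot\rangle^2,\qquad g=\tfrac12\langle b,\cdot\rangle^2,\qquad\tilde f=\tfrac12\|\cdot\|^2-g,\qquad\tilde g=\tfrac12\|\cdot\|^2-f.$$
Each of these functions is half the squared distance to a line, so $F_\lambda=\tilde F_\lambda=F/(1+\lambda)$. The function $F$ has exactly one critical point, but $h$ is not constant.

(ii) *A segment of minimizers can destroy uniqueness.* Let $F$ be half the squared distance to $[-1,1]\times\{0\}\subseteq\mathbb R\times\mathbb R^{n-1}$. Let $g=\frac12\|\cdot\|^2$ and $h(x)=\eta\max\{1-x_1^2,0\}^3$, with $\eta>0$ so small that $g+h$ is convex.

By separability, it suffices to compare the DME functions for $n=1$. If $|z|\le1+\lambda$, all four proximal points lie in $[-1,1]$, and both DME functions vanish by (6). If $|z|>1+\lambda$, the nonnegative function $h$ vanishes at $\operatorname{prox}_{\lambda f}(z)$ and $\operatorname{prox}_{\lambda g}(z)$, so adding it changes neither envelope at $z$.

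## 4 Stability of the Recovery via the PLK Exponent

We now allow errors in both $F$ and $F_\lambda$. The following assumption concerns only the reference pair $(f,g)$.

**Assumption 4.1** The function $F$ is level-bounded. Both $F_\lambda$ and $-F_\lambda$ are PLK functions with exponent $\theta\in[1/2,1)$. Each sublevel set of $F_\lambda$ contains only finitely many local minimizers of $F_\lambda$.

For example, the assumption holds with $\theta=1/2$ if $F$ is level-bounded and all generalized Hessians of $F_\lambda$ at critical points are nonsingular. This follows from [17, Theorem 5.1], applied to $\pm F_\lambda$, and from Clarke's inverse function theorem [4, Theorem 7.1.1].

Define
$$\omega_\theta(\varepsilon):=\begin{cases}\varepsilon\log(1/\varepsilon)&\text{if }\theta=1/2,\\ \varepsilon^{2(1-\theta)}&\text{if }1/2<\theta<1.\end{cases}$$

**Theorem 4.1** (Stability) *Under Assumption 4.1, for every $R\in\mathbb R$ there are $C,\varepsilon_0>0$ with the following property. Let $0<\varepsilon\le\varepsilon_0$, and let $(\tilde f,\tilde g)$ be any pair as in (1) such that*
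$$F-\varepsilon\le\tilde F\le F+\varepsilon\quad\text{and}\quad|\tilde F_\lambda-F_\lambda|\le\varepsilon\qquad\text{on }\mathbb R^n.\tag{11}$$
*Then there is a constant $\kappa$ such that*
$$|\tilde f-f-\kappa|+|\tilde g-g-\kappa|\le C\,\omega_\theta(\varepsilon)\qquad\text{on }[F\le R].$$

This modulus is optimal even when $F$ is known exactly.

**Theorem 4.2** (Sharpness) *For all $n\ge1$, $\lambda>0$ and $\theta\in[1/2,1)$, there are a pair $(f,g)$ satisfying Assumption 4.1 and numbers $R,c>0$ with the following property. For every sufficiently small $\varepsilon>0$, some decomposition $(\tilde f,\tilde g)$ of the same function $F$ satisfies (11) and*
$$\operatorname{osc}_{[F\le R]}(\tilde g-g)\ge c\,\omega_\theta(\varepsilon).$$

Since $e_1(\lambda\phi)=\lambda e_\lambda\phi$, we take $\lambda=1$ in the proofs. We abbreviate
$$\Phi:=F_1,\qquad\tilde\Phi:=\tilde F_1,\qquad k:=e_1\tilde f-e_1f,$$
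and write $z\sim_rw$ for "$z\sim w$ in $[\Phi<r]$". Under (11) we have $|k-h_1|\le\varepsilon$.

For each $z$, choose
$$T_+z\in(\mathrm{Id}+\partial\tilde g)(\operatorname{prox}_f(z)),\qquad T_-z\in(\mathrm{Id}+\partial g)(\operatorname{prox}_{\tilde f}(z)).$$
These are the two crossed steps, written in the variable of the envelopes.

**Lemma 4.1** *Assume (11). Let $\sigma\in\{+,-\}$ and $T=T_\sigma$. Then for all $z,w\in\mathbb R^n$:*

*(i) $\Phi(Tz)\le\Phi(z)-\frac14\|\nabla\Phi(z)\|^2+6\varepsilon$.*

*(ii) $\sigma k(Tz)\ge\sigma k(z)+\frac12\|\nabla k(z)\|^2-2\varepsilon$.*

*(iii) If $\sigma k(Tz)\le\sigma k(z)$, then $\Phi\le\Phi(z)+4\varepsilon$ on the segment $[z,Tz]$.*

*(iv) If $\Phi(z),\Phi(w)<r$, then $z\sim_rw\Rightarrow Tz\sim_{r+2\varepsilon}Tw\Rightarrow z\sim_{r+4\varepsilon}w$.*

*Proof* Let $\sigma=+$ and $x=\operatorname{prox}_f(z)$. By (5),
$$H_1(x,z)=\Phi(z),\qquad\tilde H_1(x,Tz)=\tilde F(x)\le\Phi(z)+\varepsilon.\tag{12}$$
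Using (5), (6) and (11), we get
$$\Phi(Tz)\le\tilde F(x)+\varepsilon\le F(x)+2\varepsilon\le\Phi(z)-\tfrac12\|\nabla\Phi(z)\|^2+2\varepsilon,$$
which implies (i). Next, (7) and (11) give
$$k(z)+D_{\tilde f}(x,z)=\tilde f(x)-f(x)\le h(x)+\varepsilon\le k(Tz)-D_g(x,Tz)+2\varepsilon.\tag{13}$$
Since $D_{\tilde f}(x,z)\ge\frac12\|\nabla k(z)\|^2$ by Fact 2.1, statement (ii) follows.

If $k(Tz)\le k(z)$, then (13) gives $D_g(x,Tz)\le2\varepsilon$, so $H_1(x,Tz)\le\Phi(z)+2\varepsilon$. The convex function $H_1(x,\cdot)$ majorizes $\Phi$. Hence $\Phi\le\Phi(z)+2\varepsilon$ on $[z,Tz]$, which implies (iii).

For (iv), put $u=\operatorname{prox}_f(w)$ and use Lemma 2.1 together with (12). If $z\sim_rw$, then $x\sim u$ in $[F<r]\subseteq[\tilde F<r+\varepsilon]$. Thus $Tz\sim Tw$ in $[\tilde\Phi<r+\varepsilon]\subseteq[\Phi<r+2\varepsilon]$.

If $Tz\sim_{r+2\varepsilon}Tw$, then $Tz\sim Tw$ in $[\tilde\Phi<r+3\varepsilon]$. Thus $x\sim u$ in $[\tilde F<r+3\varepsilon]\subseteq[F<r+4\varepsilon]$, and $z\sim_{r+4\varepsilon}w$.

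Now let $\sigma=-$ and $x=\operatorname{prox}_{\tilde f}(z)$. Exchanging the two pairs proves (ii). In the situation of (iii), it gives $\tilde\Phi\le\tilde\Phi(z)+2\varepsilon$ on $[z,Tz]$, which suffices by (11).

For (iv), we now have $\tilde H_1(x,z)<r+\varepsilon$ and $H_1(x,Tz)=F(x)<r+2\varepsilon$. The first implication follows by passing through the sets $[\tilde\Phi<r+\varepsilon]$, $[\tilde F<r+\varepsilon]$ and $[F<r+2\varepsilon]$. The second follows by passing through $[F<r+2\varepsilon]$, $[\tilde F<r+3\varepsilon]$ and $[\tilde\Phi<r+3\varepsilon]$.

Finally,
$$\Phi(Tz)\le F(x)\le\tilde F(x)+\varepsilon\le\Phi(z)-\tfrac12\|\nabla\tilde\Phi(z)\|^2+2\varepsilon .$$
The function $\tilde\Phi-\Phi$ has a $2$-Lipschitz gradient and oscillation at most $2\varepsilon$. The descent lemma therefore gives $\|\nabla\tilde\Phi-\nabla\Phi\|^2\le8\varepsilon$. Hence $\frac12\|\nabla\tilde\Phi\|^2\ge\frac14\|\nabla\Phi\|^2-4\varepsilon$, and (i) follows. □

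Part (iv) is an interleaving of sublevel sets, as used in topological persistence [5]. In the next proof we combine it with a test-function argument of the kind used for viscosity solutions [6].

*Proof of Theorem 4.1* Recall that $\Phi$ is level-bounded. Near each critical point $\bar z$, the PLK inequalities for $\pm\Phi$ bound $|\Phi-\Phi(\bar z)|^\theta$ by a multiple of $\|\nabla\Phi\|$. By compactness, only finitely many critical values lie below any given level.

Take a closed ball containing $[\Phi\le R+2]$ and a number $c_J$ exceeding the maximum of $\Phi$ on it. Let $Z$ be the component of $[\Phi<c_J]$ that contains the ball. Let $c_0<\dots<c_{J-1}$ be all critical values below $c_J$, so that $c_0=\min\Phi$.

Put $d(s):=\min_{0\le j\le J}|s-c_j|$. By compactness, and since $2\theta\ge1$, there is $a>0$ such that $q(s):=a\,d(s)^{2\theta}$ satisfies
$$\|\nabla\Phi(z)\|^2\ge q(\Phi(z))\ \text{ on }[\Phi\le c_J],\qquad q\le d\ \text{ on }[c_0,c_J].\tag{14}$$

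Each component $U$ of $[\Phi<c_{j+1}]$ contains a local minimizer, whose value is at most $c_j$. So there are finitely many such components. For $c_j<r<c_{j+1}$, following the gradient flow until it reaches $[\Phi\le r]$ defines a continuous retraction of $U$ onto $U\cap[\Phi\le r]$. This set is therefore connected. Taking increasing unions, we also obtain:
$$U\cap[\Phi<r]\text{ is nonempty and connected for }c_j<r\le c_{j+1}.\tag{15}$$

Our aim is to bound the finite number $\Delta:=\operatorname{osc}_Zk$, and we may assume that $\Delta>0$. Let $N$ be the number of local minimizers of $\Phi$ in $Z$. Put $\tau:=L\varepsilon$, where $L\ge12$ will be chosen in Step 4 in terms of $N$ and $J$ alone. Below, $\varepsilon$ is assumed to be small, and $C_L$ denotes a sufficiently large constant. Neither the threshold for $\varepsilon$ nor $C_L$ depends on $(\tilde f,\tilde g)$. Set
$$E:=\frac{24\Delta}L+C_L\,\omega_\theta(\varepsilon).$$

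**Step 1.** *If $U$ is a component of $[\Phi<c_{j+1}]$, $z\in U$ and $\Phi(z)<c_{j+1}-4\varepsilon$, then $T_\pm z\in U$.*

Fix $T=T_\sigma$. Apply Lemma 4.1(iv) with $r=c_{j+1}-4\varepsilon$, together with (15). It shows that $T$, restricted to $[\Phi<r]$, induces an injective map of the finite set of components of $[\Phi<c_{j+1}]$ into itself. This map is a permutation.

Let $s$ be the midpoint of $[c_j,c_{j+1}]$. By (14), $\|\nabla\Phi\|^2\ge24\varepsilon$ wherever $s-6\varepsilon\le\Phi\le s$. Lemma 4.1(i) then shows that $T$ maps $[\Phi\le s]$ into itself.

Intersect $[\Phi\le s]$ with the union of the components in one cycle, and let $z$ maximize $\sigma k$ on this nonempty compact set. The point $Tz$ lies in the same set, so Lemma 4.1(iii) applies. It shows that $z$ and $Tz$ lie in the same component. Hence every cycle has length one.

In particular, taking $U=Z$ and using Lemma 4.1(ii), we obtain
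$$\|\nabla k(z)\|^2\le2(\Delta+2\varepsilon)\qquad\text{for }z\in Z\text{ with }\Phi(z)<c_J-4\varepsilon.\tag{16}$$

**Step 2.** *If $U\subseteq Z$ is a component of $[\Phi<c_{j+1}]$ and $\sigma\in\{+,-\}$, then*
$$\max_{U\cap[\Phi\le c_{j+1}-\tau]}\sigma k\le M+E,\qquad\text{where }M:=\max_{U\cap[\Phi\le c_j+\tau]}\sigma k.\tag{17}$$

Define $\psi(s):=0$ for $s\le c_j+\tau$. For $c_j+\tau<s<c_{j+1}$, define
$$\psi(s):=\int_{c_j+\tau}^s\rho(s')\,ds',\qquad\rho(s):=\frac{60\varepsilon}{q(s)}+\frac{24\varepsilon\Delta}{(c_{j+1}-s)^2}.$$
Since $\psi(s)\to\infty$ as $s\uparrow c_{j+1}$, the function $\sigma k-\psi\circ\Phi$ attains its maximum over $U$ at some point $z$. We claim that
$$\sigma k(z)\le M+2\varepsilon.\tag{18}$$

Put $s:=\Phi(z)$. The claim is clear if $s\le c_j+\tau$, so assume that $s>c_j+\tau$. Comparison with a point of $U\cap[\Phi\le c_j]$ gives $\psi(s)\le\Delta$. Hence
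$$\frac1{c_{j+1}-s}\le\frac1{24\varepsilon}+\frac1{c_{j+1}-c_j-\tau}\le\frac1{12\varepsilon}.$$
Thus $d(s)\ge12\varepsilon$, and $T_\sigma z\in U$ by Step 1.

Write $t:=\rho(s)$, $\bar q:=q(s)$ and $\hat s:=s-\bar q/4+6\varepsilon$. Then $t\bar q\ge60\varepsilon$, and $\Phi(T_\sigma z)\le\hat s$ by Lemma 4.1(i) and (14). If $\hat s\le c_j+\tau$, then (18) follows from Lemma 4.1(ii). It remains to exclude the case $\hat s>c_j+\tau$.

We have $|\hat s-s|\le d(s)/2$. Therefore $\frac49t\le\rho\le4t$ between $s$ and $\hat s$. Since $z$ is an interior maximizer, $\sigma\nabla k(z)=t\nabla\Phi(z)$. Lemma 4.1(ii), inequality (14) and the maximality of $z$ now give
$$\tfrac12t^2\bar q-2\varepsilon\le\sigma k(T_\sigma z)-\sigma k(z)\le\psi(\hat s)-\psi(s).$$
There are two cases.

- If $\bar q\ge48\varepsilon$, then $\hat s\le s-\bar q/8$. The right-hand side is at most $-t\bar q/18$, so $t\bar q\le36\varepsilon$.
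- If $\bar q<48\varepsilon$, then $t>1$. The right-hand side is at most $24t\varepsilon$, so $t\bar q\le52\varepsilon$.

Both cases contradict $t\bar q\ge60\varepsilon$. This proves (18).

By (18) and the choice of $z$, the left-hand side of (17) is at most $M+2\varepsilon+\psi(c_{j+1}-\tau)$. Finally,
$$\psi(c_{j+1}-\tau)\le60\varepsilon\int_{c_j+\varepsilon}^{c_{j+1}-\varepsilon}\frac{ds}{q(s)}+\frac{24\Delta}L,$$
and the first term is $O(\omega_\theta(\varepsilon))$. This proves (17).

**Step 3.** *Let $0\le j\le J$ and $z\in Z$ with $\Phi(z)\le c_j+\tau$. Then there is $z'\in Z$ with $|k(z)-k(z')|\le E$ such that either $\Phi(z')\le c_j-\tau$, or $z'$ is a local minimizer of $\Phi$ with value $c_j$.*

We may assume that $\Phi(z)>c_j-\tau$. We use Łojasiewicz's length estimate. A trajectory of $-\nabla\Phi$ that starts in $Z$ stays in $Z$. By (14), its part inside $\{|\Phi-c_j|\le\tau\}$ has length at most
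$$\ell:=a^{-1/2}\int_{-\tau}^\tau|s|^{-\theta}\,ds=O(\tau^{1-\theta}).$$
So the trajectory from $z$ either reaches the level $c_j-\tau$, or converges to a critical point in $Z$ with value $c_j$. If that point is not a local minimizer, we restart from an arbitrarily close point of smaller value. The new trajectory reaches the level $c_j-\tau$.

In all cases we find a point $z'$ of the required type with $\|z-z'\|\le\delta:=3\ell$. Estimate (16) applies at $z'$, and $\nabla k$ is $1$-Lipschitz. Therefore
$$|k(z)-k(z')|\le\delta\sqrt{2(\Delta+2\varepsilon)}+\frac{\delta^2}2\le\frac{\Delta+2\varepsilon}L+\frac{(L+1)\delta^2}2\le E.$$

**Step 4.** *Conclusion.*

Put $o_0:=0$. For $1\le j\le J$, let $o_j$ be the largest oscillation of $k$ on a set $U\cap[\Phi\le c_j-\tau]$, where $U\subseteq Z$ is a component of $[\Phi<c_j]$.

Let $U\subseteq Z$ be a component of $[\Phi<c_{j+1}]$, and let $V:=U\cap[\Phi\le c_j+\tau]$. Inside $Z$, the components of $[\Phi<c_j]$ and the local minimizers with value $c_j$ number at most $N$ in total. By Step 3, $k(V)$ is covered by at most $N$ intervals of length $o_j+2E$. Since $V$ is connected, $\operatorname{osc}_Vk\le N(o_j+2E)$. Step 2, used with both signs, now gives
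$$o_{j+1}\le N(o_j+2E)+2E .$$
Step 3 with $j=J$ gives $\Delta\le o_J+2E$. Thus $\Delta\le C_*E$ for a constant $C_*\ge1$ that depends only on $N$ and $J$. Choosing $L:=48C_*$, we obtain
$$\Delta\le2C_*C_L\,\omega_\theta(\varepsilon).$$

Finally, let $x\in[F\le R]$, and take $z,\tilde z$ with $D_g(x,z)=0=D_{\tilde g}(x,\tilde z)$. By (5) and (11), both points lie in $[\Phi\le R+2\varepsilon]\subseteq Z$. By (7), $h_1(z)\le h(x)\le h_1(\tilde z)$. Hence $\operatorname{osc}_{[F\le R]}h\le\Delta+2\varepsilon$. Since $|\tilde f-f-h|\le\varepsilon$ on $\operatorname{dom}F$, the theorem follows. □

For sharpness, we first show that a flat point of $F$ limits the stability of every strongly convex decomposition.

**Lemma 4.2** *Let $\lambda=1$, and let $f$ and $g$ be strongly convex. Suppose that $|F(x)-F(0)|\le M\|x\|^p$ near $0$, where $M>0$ and $p>2$, and let $R>F(0)$. Then there is $c>0$ such that, for every small $\varepsilon>0$, some decomposition of $F$ satisfies (11) and $\operatorname{osc}_{[F\le R]}h\ge c\,\varepsilon^{2/p}$.*

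*Proof* Define $\delta$ by $\varepsilon=2M(2\delta)^p$, and put
$$h(x):=\eta\delta^2\max\{1-\|x\|^2/\delta^2,0\}^3 .$$
For a small $\eta\in(0,1/4]$ independent of $\delta$, the functions $\tilde f=f+h$ and $\tilde g=g+h$ are convex. For small $\delta$, the oscillation of $h$ on $[F\le R]$ is $\eta\delta^2$, a fixed multiple of $\varepsilon^{2/p}$. It remains to verify (11).

Fix $z$. If neither $\operatorname{prox}_f(z)$ nor $\operatorname{prox}_g(z)$ lies in $B(0,\delta)$, then adding $h$ changes neither envelope at $z$. Otherwise, let $x_0$ be one of these two points that lies in $B(0,\delta)$.

Consider the four convex functions $\phi+\frac12\|\cdot-z\|^2$ with $\phi\in\{f,g,\tilde f,\tilde g\}$. On the sphere $\|x-x_0\|=\delta$, one of them exceeds its value at $x_0$ by at least $\delta^2/2$. Their pairwise differences have oscillation at most $\eta\delta^2+\varepsilon<\delta^2/2$ on $B(0,2\delta)$. So each of them is larger on this sphere than at $x_0$.

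All four proximal points therefore lie in $B(0,2\delta)$. By (6), both $\Phi(z)$ and $\tilde\Phi(z)$ are within $\varepsilon/2$ of $F(0)$. □

*Proof of Theorem 4.2* Let $p:=1/(1-\theta)$, $F:=\frac12\|\cdot\|^p$, $g:=\frac12\|\cdot\|^2$, $f:=F+g$ and $R:=1$. Then
$$\Phi(z)=\min_x\big\{F(x)+\|x-z/2\|^2\big\}.$$
This function is convex, vanishes only at $0$, and is bounded from below by a positive multiple of $\|z\|^p$ near $0$. Convexity gives $\Phi(z)\le\|\nabla\Phi(z)\|\,\|z\|$, so $\Phi$ has exponent $1-1/p=\theta$. The PLK condition for $-\Phi$ is vacuous at its only critical point. Thus Assumption 4.1 holds. For $\theta>1/2$, Lemma 4.2 completes the proof.

For $\theta=1/2$, put $h(x):=\frac\varepsilon4\log(1+\|x\|^2/\varepsilon)$. Its Hessian has norm at most $1/2$, so $\tilde f=f+h$ and $\tilde g=g+h$ are convex. Also $\nabla h(x)=b(x)x$ with $0<b(x)\le1/2$. The optimality conditions then show that all four proximal points of $z$ have norm in $[\|z\|/4,\|z\|/2]$. On this annulus, $h$ varies by at most $\frac\varepsilon4\log4<\varepsilon$.

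For $\phi\in\{f,g\}$ we have
$$h(\operatorname{prox}_{\phi+h}(z))\le e_1(\phi+h)(z)-e_1\phi(z)\le h(\operatorname{prox}_\phi(z)).$$
Hence $|\tilde\Phi-\Phi|\le\varepsilon$. On the other hand, the oscillation of $h$ on the unit ball is $\frac\varepsilon4\log(1+1/\varepsilon)$. □

**Remark 4.1** Two natural weakenings of Assumption 4.1 make Theorem 4.1 false. In both examples below, $n=\lambda=1$ and $F_1$ has exponent $1/2$, yet the error can be of order $\sqrt\varepsilon$.

(i) *The exponent of $-F_\lambda$ is needed.* Let $F(x)=x^6-x^4$ and $g(x)=x^2$. Then $F$ has exponent $1/2$, and so does $F_1$ by [17, Theorems 4.1(i) and 4.2]. Both functions have three critical points. Lemma 4.2 applies with $p=4$.

(ii) *It is not enough that $F$, rather than $F_\lambda$, has finitely many local minimizers.* Let $F(x)=x^2/2$ and $g(x)=|x|$, so that $F_1(z)=\frac14\max\{|z|-1,0\}^2$. Take $\tilde g(x)=\max\{|x|,\delta\}$ and $\tilde f=F+\tilde g$. The DME functions agree for $|z|\ge1+2\delta$. For all other $z$, both lie in $[0,2\delta^2]$ by (6). However, $h$ has oscillation $\delta$.

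## 5 Prescribing the DME Function of a Strongly Convex Function

For strongly convex $F$, Theorem 3.1 shows that the map from decompositions to DME functions is injective up to equivalence. We now show that its range is large. The proof is value iteration for the Bellman equation (4), carried out in a class of functions that keeps $g$ convex.

**Theorem 5.1** (Existence) *Let $F:\mathbb R^n\to\mathbb R$ be $m$-strongly convex, where $m>0$, and let $\lambda>0$. Let $G:\mathbb R^n\to\mathbb R$ be convex and level-bounded, with $\min G=\min F$ and with an $\frac m{1+\lambda m}$-Lipschitz gradient. Then $F$ has a decomposition with $F_\lambda=G$, and it is unique up to equivalence. For $F=\frac m2\|\cdot\|^2$, the constant $\frac m{1+\lambda m}$ cannot be increased.*

*Proof* Uniqueness follows from Theorem 3.1(a).

For existence, scaling reduces the problem to $\lambda=1$. Replacing both components $\phi\in\{f,g\}$ by $\phi(\cdot-\bar x)+\langle\bar z-\bar x,\cdot\rangle$ translates $F$ by $\bar x$ and $F_1$ by $\bar z$. After also subtracting a constant, we may assume that $F$ and $G$ attain the minimum value $0$ at the origin.

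Let $\mathcal K$ be the set of convex functions $u:\mathbb R^n\to[0,\infty)$ with $u(0)=0$ and a $1$-Lipschitz gradient. Since $F$ is real-valued, we can define
$$\mathcal Tu:=G+(u^*+F)^*=G+u\,\square\,F^* .$$
For $u\in\mathcal K$, the function $u^*+F$ is $(1+m)$-strongly convex and attains the minimum value $0$ at the origin. Its conjugate is thus nonnegative, vanishes at $0$, and has a $\frac1{1+m}$-Lipschitz gradient. As $\frac m{1+m}+\frac1{1+m}=1$, we get $\mathcal Tu\in\mathcal K$.

The map $\mathcal T$ preserves order, and $u_0:=\frac12\|\cdot\|^2$ is the largest element of $\mathcal K$. Hence the iterates $u_j:=\mathcal T^ju_0$ decrease pointwise to some function $u$. Both $u$ and $\frac12\|\cdot\|^2-u$ are convex, so $u\in\mathcal K$. Decreasing limits commute with infimal convolution, and therefore $u=\mathcal Tu$.

Put $v:=u^*$. Conjugating $u=\mathcal Tu$ gives $v=G^*\,\square\,(v+F)$, so
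$$\operatorname{dom}v=\operatorname{dom}G^*+\operatorname{dom}v.$$
Since $G$ is convex and level-bounded, $\operatorname{dom}G^*$ contains a ball around $0$. As $0\in\operatorname{dom}v$, it follows that $\operatorname{dom}v=\mathbb R^n$. Thus $g:=v-\frac12\|\cdot\|^2$ and $f:=F+g$ are real-valued and convex. By (4), $F_1=u-(u^*+F)^*=G$.

For the last assertion, suppose that a decomposition of $F=\frac m2\|\cdot\|^2$ has $F_1=\frac\ell2\|\cdot\|^2$. By (6) and $\nabla F_1(0)=0$, we have $\operatorname{prox}_f(0)=\operatorname{prox}_g(0)=0$. The function $u:=(g+\frac12\|\cdot\|^2)^*$ has gradient $\operatorname{prox}_g$, so it belongs to $\mathcal K$ after adding a constant.

Let $b:=\inf_{z\ne0}2u(z)/\|z\|^2\in[0,1]$. By (4), $u=F_1+u\,\square\,F^*$, which gives $b\ge\ell+\frac b{1+mb}$. Therefore
$$\ell\le\frac{mb^2}{1+mb}\le\frac m{1+m}.\qquad\square$$

**Remark 5.1** Let $G$ be a level-bounded convex function whose gradient has Lipschitz constant less than $1/\lambda$. By Theorem 5.1, $G$ is a DME function of *every* real-valued, sufficiently strongly convex $F$ with the same minimum value. Thus $F_\lambda$ alone says very little about $F$, although for such $F$ the two functions together determine the decomposition.

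## 6 Conclusions

A level-bounded PLK function with finitely many local minimizers has, up to a constant, at most one decomposition with a given DME function. Under Assumption 4.1, this decomposition depends on the data with the sharp modulus $\varepsilon^{2(1-\theta)}$, or $\varepsilon\log(1/\varepsilon)$ when $\theta=1/2$. The PLK exponent of the DME function, which governs convergence rates in [17], thus also governs the conditioning of an inverse problem, provided that it is imposed on both sides of each critical value. For real-valued strongly convex objectives, we have also identified a large class of attainable DME functions. We leave open the description of all DME functions of a given nonconvex objective.
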